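# A Short Regret Analysis for Generator-Mediated Bandits: Changing One Parameter at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generator-mediated bandit, an action produces a random, observed treatment, and the treatment produces the reward. Brooks, Durham, Hong and Tewari [2025] proposed Thompson sampling algorithms for this model. Their main guarantee, for an unknown generator and linear rewards, is a Bayesian regret bound of $\widetilde{\mathcal O}(\sigma_1\sqrt{CKT}+\sigma_2d\sqrt T)$. We give a short proof with explicit constants. The key observation is that the true treatment parameter, paired with the sampled reward parameter, is itself a posterior sample. The regret then splits exactly into two terms, one controlled by Hoeffding's inequality and the other by expanding a square. No confidence ellipsoid or martingale tail inequality is needed, and an invalid step in the original argument is avoided. The same approach recovers the bounds for a pretrained treatment model and reduces their approximation cost from $T\sqrt{\varepsilon T}$ to $T\sqrt\varepsilon$.

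## 1 Introduction

Adaptive interventions can use generative models to write the content that users receive. An agent chooses a prompt, a language model writes a message, and the user responds to the message. The agent must therefore learn both what each prompt tends to produce and which messages are effective.

Brooks et al. [2025] formalize this problem and introduce *generator-mediated bandit–Thompson sampling* (GAMBITTS) [2]. We take as their main result Theorem 3, the guarantee that separates these two learning costs. With $C$ contexts, $K$ actions and rewards linear in a $d$-dimensional treatment, it bounds the Bayesian regret of the fully online algorithm by
$$\widetilde{\mathcal O}\big(\sigma_1\sqrt{CKT}+\sigma_2d\sqrt T\big),$$
where $\sigma_1$ measures the randomness of the generator and $\sigma_2$ that of the reward.

Their argument builds confidence ellipsoids from the self-normalized inequality of Abbasi-Yadkori et al. [2011] [1]. It evaluates an upper confidence bound at realized and counterfactual treatments, controls two families of martingales with Freedman's inequality, and finishes with the elliptical potential lemma. Of these ingredients we keep only the determinant identity behind the last.

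The contributions of this note are: $(a)$ a proof of the main theorem whose only concentration tool is Hoeffding's inequality for independent scalars, $(b)$ an example showing that a step of the original argument fails, so that the new proof also closes a gap, and $(c)$ proofs of the remaining theorems of [2], with sharper dependence on the offline approximation error for the partially online algorithm. Appendix A.1 contains the whole proof of the main theorem.

## 2 Related Work

Lu et al. [2020] and Kirschner and Krause [2019] study rewards that depend on a random intermediate variable with known distribution [10, 6]. Elahi et al. [2026] analyze Thompson sampling with unknown discrete causal mechanisms, with a bound that does not separate the two noise levels [4]. We know of no argument for the main theorem other than that of [2]. All references to that paper are to its May 2025 arXiv version.

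For ordinary linear bandits, Hamidi and Bayati [2021] avoid confidence sets through a potential lemma for posterior covariances [5]. Their bound scales with $\max(\sigma_2,1)$ rather than $\sigma_2$. Zhu et al. [2026] separate the noise term from an additive start-up cost under Gaussian and strongly log-concave assumptions [15]. In both works, the features of each action are known.

Our individual tools have well-known sources. Exchanging the true optimal value for the sampled one is due to Russo and Van Roy [2014] [14]. Osband et al. [2013] compare sampled and true models through an empirical model [11], and Osband and Van Roy [2014] separate reward error from transition error [12]. The determinant identity and the least-squares recursion appear in Lai and Wei [1982] and Dani et al. [2008] [7, 3]. For nonlinear rewards, we adapt the counting argument of Russo and Van Roy [2013] and use an offset process as in Liang et al. [2015] [13, 9]. What we add is the decomposition of Section 4, which lets these tools treat each stage of GAMBITTS separately and in expectation.

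## 3 Problem Formulation and Notation

We use the model of [2, Section 5 and Appendix D]. Parameters $\theta_1\sim\pi_1$ and $\theta_2\sim\pi_2$ are drawn independently. There are $C$ contexts and $K$ actions. The contexts are exogenous, so we condition on them and treat $x_1,\dots,x_T$ as fixed.

In round $t$, the agent $(i)$ sees $x_t$ and chooses $A_t$, $(ii)$ observes a treatment $Z_t\sim\xi^{\theta_1}_{x_t,A_t}$ in $\mathbb R^d$, and $(iii)$ receives $Y_t=m(Z_t,x_t;\theta_2)+\eta_t$. Its data before round $t$ are $\mathcal D_t=(A_s,Z_s,Y_s)_{s<t}$.

Call $W$ *$\sigma$-subgaussian* if $\mathbb E e^{\ell W}\le e^{\ell^2\sigma^2/2}$ for all real $\ell$. Such a variable has mean zero and variance at most $\sigma^2$. We assume:

- For all parameter values and all $(x,a)$, the centered version of $m(Z,x;\theta_2)$ under $Z\sim\xi^{\theta_1}_{x,a}$ is $\sigma_1$-subgaussian.
- Given everything generated before it, $\eta_t$ is $\sigma_2$-subgaussian, with a law depending at most on $(Z_t,x_t,\theta_2)$.
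- Mean rewards satisfy $|m|\le B$. In the *linear* case, $m(z,x;\theta_2)=\langle z,\theta_2\rangle$ with $\|z\|_2\le B$ and $\|\theta_2\|_2\le1$.

Independence of the priors and the normalization of $\theta_2$ are implicit in [2]. Appendix A.3 shows that the theorem is false without the former. Any other bound on $\|\theta_2\|_2$ can be absorbed into $B$.

The value of action $a$ under parameters $(u,v)$ and the Bayesian regret are
$$r_t(a;u,v)=\int m(z,x_t;v)\,\xi^u_{x_t,a}(dz),\qquad 
\mathrm{BR}_T=\mathbb E\sum_{t=1}^T\Big(\max_a r_t(a;\theta_1,\theta_2)-r_t(A_t;\theta_1,\theta_2)\Big).$$
We write $\|z\|_V^2=z^\top Vz$ and $y_+=\max(y,0)$.

## 4 Methodology: Changing One Parameter at a Time

We analyze two algorithms from [2].

- **Fully online (`foGAMBITTS`).** Draw $\theta_{1,t}$ and $\theta_{2,t}$ independently from the posteriors of $\theta_1$ and $\theta_2$ given $\mathcal D_t$. Choose $A_t$ to maximize $r_t(\cdot\,;\theta_{1,t},\theta_{2,t})$.
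- **Partially online (`poGAMBITTS`).** Fix offline estimates $\xi^{off}_{x,a}$ and let $\widehat r_t(a;v)=\int m(z,x_t;v)\,\xi^{off}_{x_t,a}(dz)$. Draw $\theta_{2,t}$ from its posterior and choose $A_t$ to maximize $\widehat r_t(\cdot\,;\theta_{2,t})$.

Our analysis passes from the sampled parameters to the true ones in two moves:
$$(\theta_{1,t},\theta_{2,t})\ \longrightarrow\ (\theta_1,\theta_{2,t})\ \longrightarrow\ (\theta_1,\theta_2).\tag{1}$$
The costs of these moves are the *treatment error* and the *reward error*,
$$R_1=\mathbb E\sum_{t=1}^T\big(r_t(A_t;\theta_{1,t},\theta_{2,t})-r_t(A_t;\theta_1,\theta_{2,t})\big),$$
$$R_2=\mathbb E\sum_{t=1}^T\big(m(Z_t,x_t;\theta_{2,t})-m(Z_t,x_t;\theta_2)\big).$$

The reward error is a prediction error at treatments that the agent actually observes. The treatment error looks harder, because it tests the generator against a reward function that depends on the data. However, all three pairs in (1) have the same law given $\mathcal D_t$. A deviation bound for the true pair therefore applies to the other two, and no uniformity over reward parameters is required.

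## 5 Theoretical Guarantees

We keep the numbering of [2] for ease of comparison. Throughout, $\Gamma=d\log(1+T^2)$. Proofs are in Appendix A.

### 5.1 Regret Analysis for `poGAMBITTS`

As in [2], here $\theta_1$ is fixed and
$$KL\big(\xi^{off}_{x,a}\,\|\,\xi^{\theta_1}_{x,a}\big)\le\varepsilon\quad\text{for all }(x,a).\tag{2}$$

**Theorem 1.** *Assume (2). If an algorithm has Bayesian regret $\widehat{\mathrm{BR}}_T$ when treatments come from $\xi^{off}$, its true regret is at most $\widehat{\mathrm{BR}}_T+2BT\sqrt{2\varepsilon T}$.*

Brooks et al. deduce the next two results from this reduction. We prove them directly, saving a factor of $\sqrt T$ in the term involving $\varepsilon$.

**Corollary 1.** *Assume (2). In the linear case, `poGAMBITTS` satisfies*
$$\mathrm{BR}_T\le\sigma_2\Gamma\sqrt{2T}+4B\Gamma+2BT\sqrt{2\varepsilon}.$$

For nonlinear rewards, let $\mathcal F$ be a class of functions of $(z,x)$ containing every $m(\cdot,\cdot\,;\theta_2)$, as in [2, Appendix D.2.2]. Let $\mathcal N$ be its sup-norm covering number and $D\ge1$ an integer bounding its eluder dimension, both at scale $T^{-2}$.

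**Theorem 2.** *Assume (2). Then `poGAMBITTS` satisfies*
$$\mathrm{BR}_T\le\log(1+2BT^2)\sqrt{2D\big(8\sigma_2^2T\log\mathcal N+4\sigma_2+4B+1\big)}+2BD+\tfrac1T+2BT\sqrt{2\varepsilon}.$$

Suppressing start-up terms as in [2], this is $\widetilde{\mathcal O}(\sigma_2\sqrt{DT\log\mathcal N}+T\sqrt\varepsilon)$.

### 5.2 Regret Analysis for `foGAMBITTS`

**Theorem 3 (Main theorem).** *In the linear case, for any priors and any $T\ge1$, `foGAMBITTS` satisfies*
$$\mathrm{BR}_T\le9\sigma_1\sqrt{CKT\log(2KT^2)}+\sigma_2d\sqrt{2T}\log(1+T^2)+2BCK+4Bd\log(1+T^2).$$

This is the bound $\widetilde{\mathcal O}(\sigma_1\sqrt{CKT}+\sigma_2d\sqrt T)$ of [2]. The last two terms are start-up costs. The explicit bound in [2, Appendix D.3] also has noise-free terms, of order $CK$ and $\sqrt{dT}$ up to logarithms, which the statement there suppresses. Some such term is necessary, since regret can be positive when $\sigma_1=\sigma_2=0$ (Appendix A.3).

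## 6 Discussion and Future Work

The two terms of the main theorem come from two separate estimates. The treatment estimate never uses linearity. Combining it with Lemma 4 below therefore extends Theorem 3 to nonlinear rewards, a case that [2] treats only with a pretrained generator. The linear reward estimate uses only the conditional mean and variance of $\eta_t$, so Theorem 3 also holds for heavy-tailed noise of variance at most $\sigma_2^2$.

Both estimates rely on exact posterior sampling and a correctly specified embedding. They do not address ensemble approximations or misspecified embeddings, which remain natural directions for further analysis.

## Appendix A: Further Theoretical Discussion

- Appendix A.1 proves the main theorem.
- Appendix A.2 proves the results of Section 5.1.
- Appendix A.3 gives two examples, concerning the original proof and the role of independent priors.

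### A.1 Upper Regret Bound for `foGAMBITTS`

We use Hoeffding's inequality in the following form: the mean $\overline W$ of $n$ independent $\sigma$-subgaussian variables satisfies $\mathbb P(\sqrt n\,|\overline W|>y)\le2e^{-y^2/(2\sigma^2)}$ for $y>0$. When $\sigma=0$, the right side is read as zero.

**Lemma 1 (Decomposition).** *The three pairs in (1) have the same law given $\mathcal D_t$, and $\mathrm{BR}_T=R_1+R_2$.*

*Proof.* Given the parameters and all earlier observations, the law of $A_s$ involves neither parameter, that of $Z_s$ involves only $\theta_1$, and that of $Y_s$ involves only $\theta_2$. Each observation thus updates at most one factor of the product prior, and the posterior remains a product. Given $\mathcal D_t$, the variables $\theta_1,\theta_2,\theta_{1,t},\theta_{2,t}$ are therefore independent, with $\theta_{j,t}$ distributed as $\theta_j$. This proves the first claim and gives
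$$\mathbb E\max_a r_t(a;\theta_1,\theta_2)=\mathbb E\max_a r_t(a;\theta_{1,t},\theta_{2,t})=\mathbb E\,r_t(A_t;\theta_{1,t},\theta_{2,t}).$$
Hence
$$\mathrm{BR}_T-R_1=\mathbb E\sum_t\big(r_t(A_t;\theta_1,\theta_{2,t})-r_t(A_t;\theta_1,\theta_2)\big).$$
This equals $R_2$, because $Z_t\sim\xi^{\theta_1}_{x_t,A_t}$ given the parameters, the samples and $A_t$. ∎

**Lemma 2 (Treatment error).** $R_1\le9\sigma_1\sqrt{CKT\log(2KT^2)}+2BCK$.

*Proof.* Let $N_t(a)$ count the rounds $s<t$ with $(x_s,A_s)=(x_t,a)$, and let $\bar r_t(a;v)$ be the average of $m(Z_s,x_s;v)$ over those rounds. Define
$$M_t(u,v)=\max_a\sqrt{N_t(a)}\,\big|r_t(a;u,v)-\bar r_t(a;v)\big|,$$
where an action with $N_t(a)=0$ contributes zero. This is a function of $(\mathcal D_t,u,v)$.

Given the parameters, we may generate the treatments of each context–action pair by reading successive entries from an i.i.d. list [8, Section 4.6]. Apply Hoeffding's inequality to the first $n$ entries of each of the $K$ lists for context $x_t$, for every $n\le T$. A union bound gives
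$$\mathbb P\big(M_t(\theta_1,\theta_2)>y\big)\le2KTe^{-y^2/(2\sigma_1^2)}.$$
With $c=\sigma_1\sqrt{2\log(2KT^2)}$, it follows that
$$\mathbb E\big(M_t(\theta_1,\theta_2)-c\big)_+\le\int_0^\infty2KTe^{-(c^2+y^2)/(2\sigma_1^2)}\,dy\le\frac{\sigma_1\sqrt{\pi/2}}{T}.$$
By Lemma 1, the same bound holds for $M_t'=M_t(\theta_{1,t},\theta_{2,t})$ and $M_t''=M_t(\theta_1,\theta_{2,t})$.

Put $n_t=N_t(A_t)$. If $n_t\ge1$, adding and subtracting $\bar r_t(A_t;\theta_{2,t})$ bounds the $t$-th summand of $R_1$ by
$$\frac{M_t'+M_t''}{\sqrt{n_t}}\le\frac{2c}{\sqrt{n_t}}+(M_t'-c)_++(M_t''-c)_+.$$
At most $CK$ rounds have $n_t=0$, and each contributes at most $2B$. If the pair $(x,a)$ is used $T_{x,a}$ times in all, then
$$\sum_{t:\,n_t\ge1}n_t^{-1/2}\le\sum_{x,a}2\sqrt{T_{x,a}}\le2\sqrt{CKT}.$$
Thus $R_1\le4c\sqrt{CKT}+\sigma_1\sqrt{2\pi}+2BCK$. The lemma follows since $4\sqrt2+\sqrt{2\pi/\log2}<9$. ∎

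**Lemma 3 (Reward error).** *In the linear case, both algorithms satisfy $R_2\le\sigma_2\Gamma\sqrt{2T}+4B\Gamma$.*

*Proof.* Let $\lambda=B^2/T$, $V_t=\lambda I+\sum_{s<t}Z_sZ_s^\top$ and $w_t=Z_t^\top V_{t+1}^{-1}Z_t$. We have $\det V_t=(1-w_t)\det V_{t+1}\le e^{-w_t}\det V_{t+1}$ and $V_{T+1}\preceq(1+T^2)V_1$. Therefore $\sum_tw_t\le\Gamma$.

Let $\widehat\theta_t=V_t^{-1}\sum_{s<t}Y_sZ_s$ and $S_t=V_t(\widehat\theta_t-\theta_2)$. Then $S_1=-\lambda\theta_2$ and $S_{t+1}=S_t+\eta_tZ_t$. When we expand the square, the cross term has mean zero, so
$$\mathbb E\|S_{t+1}\|^2_{V_{t+1}^{-1}}=\mathbb E\|S_t\|^2_{V_{t+1}^{-1}}+\mathbb E[\eta_t^2w_t]\le\mathbb E\|S_t\|^2_{V_t^{-1}}+\sigma_2^2\,\mathbb Ew_t.$$

Put $\Delta_t=\theta_{2,t}-\theta_2$. Given $\mathcal D_t$, the matrix $V_t$ is fixed and $\Delta_t$ is the difference of the i.i.d. vectors $\theta_{2,t}-\widehat\theta_t$ and $\theta_2-\widehat\theta_t$. Summing the recursion, we obtain
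$$\mathbb E\|\Delta_t\|_{V_t}^2\le2\,\mathbb E\|\theta_2-\widehat\theta_t\|_{V_t}^2=2\,\mathbb E\|S_t\|_{V_t^{-1}}^2\le2(\lambda+\sigma_2^2\Gamma).$$

Finally, $q=V_{t+1}^{-1}Z_t$ satisfies $Z_t=V_tq+w_tZ_t$ and $\|q\|_{V_t}^2\le\|q\|_{V_{t+1}}^2=w_t$. Hence
$$\langle Z_t,\Delta_t\rangle\le\sqrt{w_t}\,\|\Delta_t\|_{V_t}+2Bw_t.$$
Summing over $t$ and applying Cauchy–Schwarz gives
$$R_2\le\sqrt{2T\Gamma(\lambda+\sigma_2^2\Gamma)}+2B\Gamma\le\sigma_2\Gamma\sqrt{2T}+B\sqrt{2\Gamma}+2B\Gamma.$$
The lemma follows since $2\Gamma\ge1$. ∎

*Proof of Theorem 3.* Substitute Lemmas 2 and 3 into Lemma 1. ∎

### A.2 Upper Regret Bounds for `poGAMBITTS`

Pinsker's inequality states that $|\int f\,dP-\int f\,dQ|\le\|f\|_\infty\sqrt{2KL(P\|Q)}$. Under (2), it gives
$$|\widehat r_t(a;v)-r_t(a;\theta_1,v)|\le B\sqrt{2\varepsilon}.\tag{3}$$

The next proof is the change-of-measure argument of [2] in condensed form. Nothing else in this note depends on it.

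*Proof of Theorem 1.* Write
$$\mathrm{BR}_T=\mathbb E\sum_t\max_a r_t(a;\theta_1,\theta_2)-\mathbb E\sum_tm(Z_t,x_t;\theta_2).$$
Replacing the generator by $\xi^{off}$ changes the first term by at most $BT\sqrt{2\varepsilon}$, by (3). By the chain rule, the resulting law of $(\theta_2,\mathcal D_{T+1})$ has KL divergence at most $\varepsilon T$ from the true law. Pinsker's inequality bounds the change in the second term by $BT\sqrt{2\varepsilon T}$. ∎

#### A.2.1 Linear Reward Function

*Proof of Corollary 1.* Since $\theta_{2,t}$ is distributed as $\theta_2$, two applications of (3) give
$$\mathbb E\max_a r_t(a;\theta_1,\theta_2)=\mathbb E\max_a r_t(a;\theta_1,\theta_{2,t})\le\mathbb E\,r_t(A_t;\theta_1,\theta_{2,t})+2B\sqrt{2\varepsilon}.$$
For any reward model, the last step of Lemma 1 now yields
$$\mathrm{BR}_T\le R_2+2BT\sqrt{2\varepsilon}.\tag{4}$$
Apply Lemma 3. ∎

#### A.2.2 General Reward Function

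Call a sequence $u_1,\dots,u_n$ *$\gamma$-independent* if, for each $k$, some difference $g$ of two members of $\mathcal F$ has $\sum_{i<k}g(u_i)^2\le\gamma^2$ and $g(u_k)>\gamma$. The *eluder dimension* at scale $\alpha$ is the greatest length of such a sequence over all $\gamma\ge\alpha$ [13]. We take $\alpha=T^{-2}$.

**Lemma 4.** *Let $\beta=8\sigma_2^2T\log\mathcal N+4\sigma_2+4B+1$. Both algorithms satisfy*
$$R_2\le\log(1+2BT^2)\sqrt{2D\beta}+2BD+1/T.$$

*Proof.* Put $U_s=(Z_s,x_s)$, $g_t=m(\cdot\,;\theta_{2,t})-m(\cdot\,;\theta_2)$ and $b_t=\sum_{s<t}g_t(U_s)^2$.

We first show that $\sum_t\mathbb Eb_t\le\beta$. The loss $\sum_{s<t}(Y_s-m(U_s;v))^2$ is a function of $(\mathcal D_t,v)$, so it has the same mean at $v=\theta_{2,t}$ as at $v=\theta_2$. (Equalities of this kind are often called Nishimori identities.) Expanding gives $\mathbb Eb_t=2\,\mathbb E\sum_{s<t}\eta_sg_t(U_s)$, or equivalently
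$$\mathbb Eb_t=\mathbb E\Phi(g_t),\qquad\text{where }\Phi(g)=\sum_{s<t}\big(4\eta_sg(U_s)-g(U_s)^2\big).$$
If $\sigma_2=0$, this forces $\mathbb Eb_t=0$. Otherwise, take an $\alpha$-cover $f_1,\dots,f_{\mathcal N}$ of $\mathcal F$ and put $h_i=f_i-m(\cdot\,;\theta_2)$. Applying the subgaussian assumption one round at a time gives $\mathbb Ee^{\Phi(h_i)/(8\sigma_2^2)}\le1$. By Jensen's inequality, $\mathbb E\max_i\Phi(h_i)\le8\sigma_2^2\log\mathcal N$. Since $g_t$ lies within $\alpha$ of some $h_i$,
$$\Phi(g_t)\le\max_i\Phi(h_i)+\alpha\sum_{s<t}(4|\eta_s|+4B+\alpha).$$
Taking expectations gives $\mathbb Eb_t\le\beta/T$.

We next bound the number $n(\gamma)$ of rounds with $g_t(U_t)>\gamma$, for $\gamma\ge\alpha$. Process these rounds in order. Place round $t$ in the first of the buckets $0,1,2,\dots$ whose current members $s$ satisfy $\sum_sg_t(U_s)^2\le\gamma^2$. Each bucket gives a $\gamma$-independent sequence, so it holds at most $D$ rounds. A round in bucket $j$ was refused by $j$ disjoint buckets, so it has $b_t\ge j\gamma^2$. When the rounds are sorted by bucket, the $k$-th has $j\ge(k-D)_+/D$. Therefore
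$$\sum_tb_t\ge\frac{\gamma^2(n(\gamma)-D)_+^2}{2D},\qquad\text{and so}\qquad n(\gamma)\le D+\frac1\gamma\sqrt{2D\textstyle\sum_tb_t}.$$
Using $n(\gamma)\le T$ for $\gamma<\alpha$, we obtain
$$\sum_tg_t(U_t)\le\int_0^{2B}n(\gamma)\,d\gamma\le\alpha T+2BD+\log(1+2B/\alpha)\sqrt{2D\textstyle\sum_tb_t}.$$
Take expectations and apply Jensen's inequality. ∎

*Proof of Theorem 2.* Combine (4) with Lemma 4. ∎

### A.3 Two Examples

**The gap in the original proof.** Under Thompson sampling, the chosen action and the optimal action have the same law given the data. The proof in [2, Appendix D.3] infers that an upper confidence bound $U_t$ has the same law at their respective treatments. This inference fails, because the optimal action is correlated with $\theta_1$ given the data, while the chosen action is not.

Take $C=d=1$, $K=2$, $\theta_2=1$ and no noise. Let $\theta_1$ be uniform on $\{1,2\}$, and let action $a$ produce the treatment $\mathbf 1\{a=\theta_1\}$. In the first round, the optimal action always produces $1$, while the chosen action produces $1$ with probability $1/2$. The function $U_1(z)$ of [2] is a positive multiple of $|z|$, so the two laws differ. The expected regret of this round is $1/2$ although $\sigma_1=\sigma_2=0$, which also shows that a start-up term is needed.

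**Independent priors are necessary.** Let $u$ be uniform on $\{0\}\times\{\pm(d-1)^{-1/2}\}^{d-1}$, and set $\theta_1=u$ and $\theta_2=(e_1+2u)/3$. With one context and no noise, let action 1 produce $e_1$ and action 2 produce $\theta_1$. Their rewards are $1/3$ and $2/3$, and action 1 reveals nothing.

Until action 2 is played, `foGAMBITTS` samples two independent copies $u',u''$ of $u$ in each round. It chooses action 2 only if $\langle u',u''\rangle\ge1/2$, which has probability at most $e^{-(d-1)/8}$. Its regret is therefore at least $T/6$ for all $T\le\frac12e^{(d-1)/8}$. For large $d$, this exceeds the bound of Theorem 3.
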